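# Exact Reconstruction in Functional Multiple-Set Canonical Correlation Analysis: A Sharp Threshold for Infinitely Many Distinct Canonical Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Population functional multiple-set canonical correlation analysis (P-FMCCA) represents a $P$-variate process by the canonical components whose criterion values exceed one. We study when this representation can be exact. Let $\rho_1\ge\rho_2\ge\cdots>1$ have infinitely many distinct terms and limit $\rho_\infty$. We prove that these are the criterion values of a process equal to its canonical representation if and only if
$$\rho_1\le P\qquad\text{and}\qquad \rho_\infty(P-\rho_\infty)\ge P .$$
Such a process needs at least four sets, and its values obey the sharp lower bound $(P-\sqrt{P^2-4P})/2$. Every admissible sequence is attained by a Gaussian process with any prescribed continuous marginal covariances of infinite rank. In particular, the Hilbert–Schmidt conditions of Yamamoto and Terada exclude the infinite-rank case of their reconstruction theorem. We also prove that, for a process with infinitely many components, each homogeneity value of the truncated representation has lower limit at least $P/(P-1)$, and that this constant is sharp. Under the Hilbert–Schmidt conditions, all but finitely many of these values therefore fail to converge to those of the original process.

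**Keywords:** Functional data analysis; Multiple-set canonical correlation analysis; Canonical decomposition; Homogeneity analysis; Sums of projections

## 1 Introduction

When several curves are recorded for each subject, an analysis usually replaces them by a sequence of scalar scores. Principal component scores lose nothing in the limit, because the Karhunen–Loève (KL) expansion recovers the curves. Scores chosen to describe the association among the curves carry no such guarantee. It is then important to know whether a representation built from them can be complete.

Multiple-set canonical correlation analysis constructs such scores for several blocks of variables (Carroll, 1968; Kettenring, 1971). For two random functions, He et al. (2003) gave existence conditions and a canonical decomposition, and Eubank and Hsing (2008) worked in the Hilbert spaces generated by the processes. Hwang et al. (2012) introduced a sample method for more than two sets of curves.

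Yamamoto and Terada (2026) developed its population version, P-FMCCA. Under a weighted Hilbert–Schmidt condition, they showed that the components exist and that, if there are infinitely many, the truncated representations $\boldsymbol X_{(K)}$ converge to a process $\boldsymbol X_{(\infty)}$. Their Theorem 2(e) gives a further condition under which $\boldsymbol X_{(\infty)}=\boldsymbol X$. They also solved functional homogeneity analysis (FHOMALS) for $\boldsymbol X_{(K)}$, and left open whether its components converge to those of $\boldsymbol X$.

Both matters lead to sums of $P$ orthogonal projections. Kruglyak et al. (2002) determined the set $\Sigma_P$ of numbers $\lambda$ for which $\lambda I$ is such a sum. It is finite for $P\le3$. For $P\ge4$, it consists of countably many isolated points and the interval with endpoints
$$\lambda_\pm=\tfrac12\bigl(P\pm\sqrt{P^2-4P}\bigr).$$
Rabanovich and Yusenko (2010) extended existence in the open interval to nearly equal weights on the projections. For nonscalar operators, Choi and Wu (2014) and Halpern et al. (2013) showed that a positive operator of essential norm greater than one is a sum of some finite number of projections, and found obstructions at essential norm one. In P-FMCCA, however, the number of projections is fixed and every eigenvalue matters. Working modulo compact operators shows only that exact reconstruction requires $\rho_\infty\in\Sigma_P$.

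Our aim is to find how far the reconstruction theorem extends when the summability conditions are removed. We make three contributions. First, for criterion values with infinitely many distinct terms, we prove that exact reconstruction requires $P\ge4$ and $\rho_\infty\in[\lambda_-,\lambda_+]$. This remains true if a finite-rank residual is allowed. Second, we realize every such sequence with $\rho_1\le P$, including those converging to an endpoint. Third, we prove a sharp lower bound for the homogeneity values of $\boldsymbol X_{(K)}$. It answers the convergence question negatively for every process with infinitely many components that satisfies the conditions of Yamamoto and Terada.

Section 2 expresses P-FMCCA through projections. Section 3 treats exact reconstruction, Section 4 treats homogeneity analysis, and Section 5 discusses what remains open. Theorems are proved in the Appendix, and lemmas and propositions in the Supplementary Materials.

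## 2 Population formulation through projections

### 2.1 Notation and data structure

Let $P\ge2$ and $[P]=\{1,\dots,P\}$. Let $\boldsymbol X=(X_1,\dots,X_P)^\top$ be centered, jointly measurable and mean-square continuous on a compact interval. We regard it as a random element of $L_2^P$, with inner product $\langle\cdot,\cdot\rangle_P$. Its *rank* is the rank of its covariance operator, and $\mathcal W$ is the block-diagonal part of that operator. All Hilbert spaces are real and all projections are orthogonal.

The $k$th weight function $\boldsymbol\alpha_k\in L_2^P$ maximizes $\mathbb E\langle\boldsymbol\alpha,\boldsymbol X\rangle_P^2$ subject to
$$\langle\boldsymbol\alpha,\mathcal W\boldsymbol\alpha\rangle_P=1,\qquad \mathbb E[\langle\boldsymbol\alpha,\boldsymbol X\rangle_P\,\eta_l]=0\quad(l<k),$$
where $\eta_l=\langle\boldsymbol\alpha_l,\boldsymbol X\rangle_P$. The maximum $\rho_k$ is the $k$th *canonical criterion value*. As in Yamamoto and Terada (2026), a component is retained only if $\rho_k>1$.

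We say that $\boldsymbol X$ has *infinitely many components* if maximizers can be chosen for all $k$, with $\rho_k>1$. We then fix such a choice and write
$$\rho_\infty=\lim_{k\to\infty}\rho_k,\qquad \boldsymbol X_{(K)}=\sum_{k=1}^K\eta_k\mathcal W\boldsymbol\alpha_k .$$

Let $\xi_{pi}$ be the KL scores of $X_p$, with variances $\zeta_{pi}>0$. Yamamoto and Terada use two conditions, of which the second implies the first. We assume them only where stated.

**Condition 1.** $\sum_{i,j}\operatorname{Corr}(\xi_{pi},\xi_{qj})^2<\infty$ whenever $p\ne q$.

**Condition 2.** $\sum_{i,j}\zeta_{pi}^{-1}\operatorname{Corr}(\xi_{pi},\xi_{qj})^2<\infty$ whenever $p\ne q$.

### 2.2 Score spaces

A *score of $X_p$* is a random variable $\langle a,X_p\rangle$ with $a\in L_2$. Let $\mathbb H_p$ be the mean-square closure of these scores, and let $\mathbb H$ be the closure of $\mathbb H_1+\dots+\mathbb H_P$. Let $Q_p$ be the projection of $\mathbb H$ onto $\mathbb H_p$, and put
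$$S=Q_1+\dots+Q_P .$$
The next proposition adapts the classical description of Carroll (1968).

**Proposition 1.** *Let $\rho_1\ge\rho_2\ge\cdots>1$.*

*(a) The process $\boldsymbol X$ has infinitely many components with these values if and only if there is an orthonormal sequence $(f_k)$ in $\mathbb H$ such that, for every $k$,*

- *$Sf_k=\rho_kf_k$, and $S\le\rho_kI$ on $\{f_1,\dots,f_{k-1}\}^\perp$;*
- *$Q_pf_k$ is a score of $X_p$ for every $p$.*

*The correspondence is $\eta_k=\rho_k^{1/2}f_k$ and $Q_pf_k=\rho_k^{1/2}\langle\alpha_{kp},X_p\rangle$.*

*(b) In that case $\boldsymbol X_{(K)}$ has a mean-square limit $\boldsymbol X_{(\infty)}$. If $\Pi_K$ is the projection onto the closed span of $\{f_k:k\le K\}$, then*
$$\langle\boldsymbol h,\boldsymbol X_{(K)}\rangle_P=\Pi_K\langle\boldsymbol h,\boldsymbol X\rangle_P\qquad(\boldsymbol h\in L_2^P,\ K\le\infty).$$
*In particular, $\boldsymbol X-\boldsymbol X_{(\infty)}$ has the same rank as $I-\Pi_\infty$.*

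*(c) If Condition 1 also holds, then $\rho_\infty=1$.*

## 3 Exact reconstruction by the canonical decomposition

We now characterize the criterion values that are compatible with exact reconstruction.

**Theorem 1.** *Let $\rho_1\ge\rho_2\ge\cdots>1$ have infinitely many distinct terms and limit $\rho_\infty$. The following assertions are equivalent.*

*(a) Some $P$-variate process has these canonical criterion values and a residual $\boldsymbol X-\boldsymbol X_{(\infty)}$ of finite rank.*

*(b) $\rho_1\le P$ and $\rho_\infty(P-\rho_\infty)\ge P$.*

*(c) For any continuous covariance functions $C_1,\dots,C_P$ of infinite rank, some Gaussian process with these marginal covariances has canonical criterion values $(\rho_k)$ and satisfies $\boldsymbol X=\boldsymbol X_{(\infty)}$ almost surely.*

For $P=2$ or $3$, no sequence satisfies (b). For $P=4$, the values must converge to $2$. For $P\ge5$, the possible limits fill $[\lambda_-,\lambda_+]$. Thus $\rho_k>\lambda_-$ for every $k$, and no larger constant is valid.

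Equivalently, a given sequence with $\rho_\infty>1$ requires exactly
$$\Bigl\lceil\max\Bigl\{\rho_1,\ \frac{\rho_\infty^2}{\rho_\infty-1}\Bigr\}\Bigr\rceil$$
sets at minimum. The limit $\rho_\infty=1$ is never admissible, so Proposition 1(c) gives the following consequence.

**Corollary 1.** *If $\boldsymbol X$ satisfies Condition 1 and has infinitely many components, then $\boldsymbol X-\boldsymbol X_{(\infty)}$ has infinite rank. Hence no process satisfies the hypotheses of Theorem 2(e) of Yamamoto and Terada (2026) in the case $r=\infty$ of infinitely many components.*

**Example 1.** Let $f_1,f_2,\dots$ be independent standard normal variables, put $f_0=0$, and define
$$v_k^\pm=\sqrt{1-2^{-k}}\,f_k\pm\sqrt{2^{-k}}\,f_{k+1},\qquad k\ge0 .$$
Fixing the sign and the parity of $k$ gives four orthonormal sequences. Use them as the standardized KL scores of four Brownian motions.

The projections onto $v_k^+$ and $v_k^-$ add to $(2-2^{1-k})f_k\otimes f_k+2^{1-k}f_{k+1}\otimes f_{k+1}$. Hence $Sf_k=(2+2^{1-k})f_k$. Each $Q_pf_k$ is a multiple of one KL score. By Proposition 1, $\rho_k=2+2^{1-k}$ and $\boldsymbol X=\boldsymbol X_{(\infty)}$.

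*Remark 1.* The assumption of infinitely many distinct values cannot be dropped. Let $B_1,\dots,B_P$ be independent Brownian motions with average $\bar B$, and put $X_p=B_p-\bar B$. Then $S=\frac{P}{P-1}I$, and a suitable choice of components reconstructs $\boldsymbol X$. Three sets therefore realize the constant sequence $3/2$, whereas a strictly decreasing sequence with limit $3/2$ needs at least five.

*Remark 2.* The proof of (c) uses normality of the $f_k$ only to make $\boldsymbol X$ Gaussian. One may instead take $f_k=2^{k/2}\varepsilon\mathbf 1\{\nu=k\}$, where $\Pr(\nu=k)=2^{-k}$ and $\varepsilon$ is an independent symmetric sign. Then $\boldsymbol X$ is a multiple of $\mathcal W\boldsymbol\alpha_k$ on $\{\nu=k\}$. So the support hypothesis of Yamamoto and Terada's Theorem 2(e) can be met for every admissible sequence once Condition 2 is removed.

## 4 Functional homogeneity analysis of the truncated representation

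The $k$th FHOMALS problem minimizes
$$\sum_{p=1}^P\mathbb E\bigl(f-\langle\beta_p,X_p\rangle\bigr)^2$$
over $\boldsymbol\beta\in L_2^P$ and over object scores $f=\langle\boldsymbol\gamma,\boldsymbol X\rangle_P$ that have unit variance and are uncorrelated with the earlier ones. We call $P$ minus the minimum the $k$th *homogeneity value*. We first identify the solution for $\boldsymbol X$ itself.

**Proposition 2.** *If $\boldsymbol X$ has infinitely many components, then $\boldsymbol\gamma_k=\rho_k^{-1/2}\boldsymbol\alpha_k$ and $\boldsymbol\beta_k=\rho_k^{1/2}\boldsymbol\alpha_k$ solve the successive FHOMALS problems on the whole space. The homogeneity values are $\rho_k$.*

By Proposition 1(b), the score spaces of $\boldsymbol X_{(K)}$ are $\Pi_K\mathbb H_p$. Let $Q_p^{(K)}$ be the projections onto them, and let $S_K=\sum_pQ_p^{(K)}$ act on $\Pi_K\mathbb H$. The proof of Proposition 2 shows that the homogeneity values of $\boldsymbol X_{(K)}$ are the eigenvalues $\rho_1^{(K)}\ge\dots\ge\rho_K^{(K)}$ of $S_K$. These are the values in Theorem 3 of Yamamoto and Terada (2026). Let $\boldsymbol\beta_k^{(K)}$ be any corresponding FHOMALS weight function.

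**Theorem 2.** *Suppose that $\boldsymbol X$ has infinitely many components.*

*(a) For $1\le k\le K$,*
$$\rho_k^{(K)}\ge\max\Bigl\{\rho_k,\ \frac{P}{P-1}-\frac{P(k-1)}{K}\Bigr\}.$$

*(b) If Condition 1 holds, then for all but finitely many $k$,*
$$\liminf_{K\to\infty}\rho_k^{(K)}>\rho_k\qquad\text{and}\qquad\liminf_{K\to\infty}\|\boldsymbol\beta_k^{(K)}-\boldsymbol\beta_k\|_P>0 .$$

*(c) If $\rho_k^{(K)}\to\rho_k$ for every $k$, then $\rho_\infty$ is an integer and is at least $2$.*

The next example shows that the constant $P/(P-1)$ is sharp, even under Condition 2.

**Example 2.** Let $(g_{1j},\dots,g_{Pj})$, $j\ge1$, be independent centered normal vectors with unit variances and common correlation $-c_j$, where $c_j=2^{-j}/P$. Use $(g_{pj})_j$ as the standardized KL scores of a Brownian motion $X_p$. Condition 2 holds because $\zeta_{pj}$ is of order $j^{-2}$.

On the span of the $j$th vector, $S$ has eigenvalue $1+c_j$ on the $(P-1)$-dimensional space of contrasts. It has eigenvalue $1-(P-1)c_j$ on the average $\bar g_j$. For $K=J(P-1)$, therefore, $\Pi_Kg_{pj}$ equals $g_{pj}-\bar g_j$ if $j\le J$ and is zero otherwise. For each $j\le J$, these are the vertices of a regular simplex. Hence $\rho_k^{(K)}=P/(P-1)$ for all $k\le K$.

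**Example 3 (Example 1 continued).** Here $\Pi_Kv_K^\pm$ is a multiple of $f_K$. For $K\ge2$, the eigenvalues of $S_K$ are thus $\rho_1,\dots,\rho_{K-1}$ and $2+2^{2-K}=\rho_{K-1}$. The convergence in Theorem 2(c) can therefore occur.

*Remark 3.* Exact reconstruction does not ensure this convergence. For $P\ge5$, Theorem 1 supplies processes with $\boldsymbol X_{(K)}\to\boldsymbol X$ and noninteger $\rho_\infty$. By Theorem 2(c), their homogeneity values cannot all converge to those of $\boldsymbol X$.

## 5 Concluding Remarks

With infinitely many distinct criterion values, the canonical decomposition can be complete only when there are at least four sets and the values stay above $\lambda_->1$. Hilbert–Schmidt conditions force the values down to one, so they exclude completeness. They also leave a persistent gap between the homogeneity values of $\boldsymbol X_{(K)}$ and those of $\boldsymbol X$. A small FHOMALS loss for the truncated process can thus be an effect of the truncation.

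Two questions remain. We have not classified the eventually constant sequences compatible with exact reconstruction. Also, Theorem 2(c) gives only a necessary condition for convergence of the homogeneity values.

## Appendix A Proofs of Theorems

### A.1 Proof of Theorem 1

Clearly (c) implies (a). Write $\lambda=\rho_\infty$. Since there are infinitely many distinct terms, $\rho_k>\lambda$ for every $k$.

**(a) implies (b).** Call a self-adjoint operator *one-sided* if it equals $\pm L+F$, where $L\ge0$ is compact of infinite rank and $F$ has finite rank. By the min–max principle, this means that it is compact, with infinitely many eigenvalues of one sign and finitely many of the other.

**Lemma 1.** *If $S$ is a sum of $P$ projections and $S-\lambda I$ is one-sided, then $\lambda(P-\lambda)\ge P$.*

Under (a), Proposition 1 shows that $S-\lambda I$ differs from $\sum_k(\rho_k-\lambda)f_k\otimes f_k$ by a finite-rank operator. Lemma 1 applies, and $\rho_1\le\|S\|\le P$.

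**(b) implies (c).** The main step is the following claim.

*Claim. Suppose that $\lambda(P-\lambda)\ge P$, that $P-\lambda>\kappa_1\ge\kappa_2\ge\cdots>0$, and that $\kappa_k\to0$. Then there is an infinite set $J\ni1$ such that $\operatorname{diag}(\lambda+\kappa_k)_{k\in J}$ is a sum of $P$ projections on $\ell^2(J)$.*

If $\lambda(P-\lambda)=P$, then either $P=4$ and $\lambda=2$, or $P\ge5$ and $\lambda$ is irrational. Indeed, $(P-3)^2<P^2-4P<(P-2)^2$ for $P\ge5$. The following three cases therefore cover the claim.

*Case 1: $P=4$ and $\lambda=2$.* We use the familiar two-vector blocks of spectral tetris (Casazza et al., 2011). Choose an infinite $J\ni1$ with $\sum_{k\in J}\kappa_k<2$, and reindex it by $\mathbb Z$. Put $s_n=\sum_{j\le n}\kappa_j\in(0,2)$ and
$$v_n^\pm=\sqrt{s_n/2}\;e_n\pm\sqrt{1-s_n/2}\;e_{n+1}.$$
Fixing the sign and the parity of $n$ gives four orthonormal families. The sum of the four associated projections is diagonal, with $n$th entry $s_n+2-s_{n-1}=2+\kappa_n$.

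*Case 2: $\lambda(P-\lambda)>P$.*

**Lemma 2.** *Let $\lambda(P-\lambda)>P$ and $0<\rho<P$. There is $\varepsilon>0$ such that every self-adjoint operator on $\ell^2$ within Hilbert–Schmidt distance $\varepsilon$ of $\operatorname{diag}(\rho,\lambda,\lambda,\dots)$ is a sum of $P$ projections.*

Apply this with $\rho=\lambda+\kappa_1$, and choose an infinite $J\ni1$ with $\sum_{k\in J\setminus\{1\}}\kappa_k^2<\varepsilon^2$.

*Case 3: $\lambda$ is irrational.* Put $\theta=P-\lambda$, and regard $\mathbb R^j$ as the span of the first $j$ coordinates of $\ell^2$. A *configuration* of size $d$ consists of subspaces $U_1,\dots,U_P\subset\mathbb R^d$ and numbers $\tau_1\ge\dots\ge\tau_d\ge0$. For a subspace $N\subset\mathbb R^d$, define
$$\delta(N)=\theta\dim N-\sum_{p=1}^P\dim(N\cap U_p)-\sum_{j=1}^d\tau_j\chi_j(N),$$
where $\chi_j(N)=\dim(N\cap\mathbb R^j)-\dim(N\cap\mathbb R^{j-1})\in\{0,1\}$. The configuration is *strict* if $\delta(N)>0$ for every $N\ne0$. Its *slack* is $\delta(\mathbb R^d)$.

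**Lemma 3.** *Let $\lambda$ be irrational, $\lambda\theta\ge P$ and $0<\varepsilon<1$. Every strict configuration of size $d$ extends to a larger strict configuration with slack less than $\varepsilon$. The extension has numbers $\tau_1,\dots,\tau_d,0,\dots,0$ and subspaces $U'_p$ satisfying $U_p'\cap\mathbb R^d=U_p$.*

**Lemma 4.** *For every strict configuration, there is an invertible upper triangular matrix $g$ such that the projections $B_p$ onto $gU_p$ satisfy*
$$\sum_pB_p+\operatorname{diag}(\tau_1,\dots,\tau_d)\le\theta I.\tag{1}$$

Start with $d=1$, $U_p=0$ and $\tau_1=\kappa_1<\theta$, which is strict, and apply Lemma 3. Since $\delta$ takes finitely many values, we can replace the new zeros by sufficiently late terms of $(\kappa_k)$, in order, and preserve strictness. This only decreases the slack. Repeating gives nested strict configurations of sizes $d_i\to\infty$ with slacks $\sigma_i\to0$. Their numbers $(\tau_j)$ form a subsequence of $(\kappa_k)$ beginning with $\kappa_1$.

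Let $g_i$ and $B_p^{(i)}$ come from Lemma 4 at stage $i$, and extend the projections by zero to $\ell^2$. The difference between the two sides of (1) is nonnegative with trace $\sigma_i$, so its norm tends to zero.

It remains to obtain strong limits of the projections. Fix $l\le i$, let $E_l$ be the projection onto $\mathbb R^{d_l}$, and put $A_p=E_lB_p^{(i)}E_l$. Because $g_i$ is triangular, $g_iU_p^{(l)}$ lies in $\mathbb R^{d_l}\cap g_iU_p^{(i)}$. Thus $A_p$ has at least $\dim U_p^{(l)}$ eigenvalues equal to one. Compressing (1) and taking traces gives
$$\sum_p\|(I-E_l)B_p^{(i)}E_l\|_{HS}^2=\sum_p\operatorname{tr}(A_p-A_p^2)\le\sum_p\bigl(\operatorname{tr}A_p-\dim U_p^{(l)}\bigr)\le\sigma_l .$$
Hence $\{B_p^{(i)}e_j:i\ge1\}$ is relatively compact for each $p$ and $j$. Along a diagonal subsequence, each $B_p^{(i)}$ converges strongly to a projection $B_p$. The limits satisfy $\sum_pB_p+\operatorname{diag}(\tau_j)=\theta I$. The projections $I-B_p$ prove the claim.

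*Assembling the sequence.* The set $I_1=\{k:\rho_k<P\}$ is infinite. Given an infinite set $I_m\subset I_1$, apply the claim to $\rho_k-\lambda$ along its first, third, fifth, … elements. This produces $J_m\subset I_m$ containing $\min I_m$, and $I_{m+1}=I_m\setminus J_m$ is infinite. The sets $J_m$ therefore partition $I_1$.

On $\ell^2(J_m)$, label the projections so that the one with label congruent to $m$ modulo $P$ is nonzero. On coordinates with $\rho_k=P$, take every projection to be the identity. Direct sums give projections $Q_p$, each of infinite rank, with
$$\sum_pQ_p=\operatorname{diag}(\rho_k).$$

*Constructing the process.* Identify the coordinate vectors with independent standard normal variables $f_k$. Apply Gram–Schmidt to $(Q_pf_k)_k$, omitting dependent terms, to obtain an orthonormal basis $(g_{pj})_j$ of the range of $Q_p$. Let $(\zeta_{pj},\phi_{pj})$ be the positive eigenpairs of $C_p$, and set
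$$X_p(t)=\sum_j\zeta_{pj}^{1/2}g_{pj}\phi_{pj}(t).$$
By Mercer's theorem, this process has covariance $C_p$. It is mean-square continuous and has a jointly measurable version.

Its space $\mathbb H_p$ is the range of $Q_p$, and $(f_k)$ is a basis of $\mathbb H$. Each $Q_pf_k$ is a finite combination of the scores $g_{pj}=\langle\zeta_{pj}^{-1/2}\phi_{pj},X_p\rangle$. Proposition 1 now gives (c). ∎

### A.2 Proof of Theorem 2

(a) Work on $\Pi_K\mathbb H$ and put $A_p=\Pi_KQ_p\Pi_K$. This is a nonnegative contraction with range $\Pi_K\mathbb H_p$, so $A_p\le Q_p^{(K)}$. Since $\sum_pA_p=\operatorname{diag}(\rho_1,\dots,\rho_K)$, we get $\rho_k^{(K)}\ge\rho_k$.

For each $p$, we also have $\sum_{q\ne p}A_q\ge(\rho_K-1)I$, which is invertible. Thus $\sum_{q\ne p}\operatorname{rank}Q_q^{(K)}\ge K$. Summing over $p$ gives
$$\frac{PK}{P-1}\le\operatorname{tr}S_K\le(k-1)P+K\rho_k^{(K)} .$$

(b) By Proposition 1(c), $\rho_k<P/(P-1)$ for all but finitely many $k$. Part (a) gives the first assertion for these $k$.

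If $f$ is the $k$th object score of $\boldsymbol X_{(K)}$, optimality gives $\Pi_K\langle\beta_{kp}^{(K)},X_p\rangle=Q_p^{(K)}f$. Hence
$$\rho_k^{(K)}=\sum_p\|Q_p^{(K)}f\|^2\le\|\mathcal W^{1/2}\boldsymbol\beta_k^{(K)}\|_P^2 .$$
Since $\|\mathcal W^{1/2}\boldsymbol\beta_k\|_P^2=\rho_k$, it follows that
$$\|\mathcal W\|^{1/2}\,\|\boldsymbol\beta_k^{(K)}-\boldsymbol\beta_k\|_P\ge\sqrt{\rho_k^{(K)}}-\sqrt{\rho_k}.$$
This proves the second assertion.

(c) Put $\Delta_K=\sum_p(Q_p^{(K)}-A_p)\ge0$. Given $m<K$ and a unit vector $y\in\Pi_K\mathbb H$, choose an $(m+1)$-dimensional subspace of $\Pi_K\mathbb H$ containing $y,f_1,\dots,f_m$. Ky Fan's inequality for the compression of $S_K$ to this subspace gives
$$\sum_{k\le m}\rho_k+\rho_\infty+\langle y,\Delta_Ky\rangle\le\sum_{k\le m+1}\rho_k^{(K)} .$$
Thus $\limsup_K\|\Delta_K\|\le\rho_{m+1}-\rho_\infty$ for every $m$, and so $\|\Delta_K\|\to0$.

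Next, $0\le A_p-A_p^2\le Q_p^{(K)}-A_p$ yields $\|(I-\Pi_K)Q_p\Pi_K\|^2\le\|\Delta_K\|$. Therefore $t_p=\langle f_K,Q_pf_K\rangle$ satisfies
$$t_p-t_p^2=\|(I-\Pi_K)Q_pf_K\|^2+\|\Pi_{K-1}Q_pf_K\|^2\le\|\Delta_K\|+\|\Delta_{K-1}\|\to0 .$$
The distance from $\rho_K=\sum_pt_p$ to the integers tends to zero, so $\rho_\infty$ is an integer. By (a), it is at least $P/(P-1)>1$. ∎

# Supplementary Materials

For projections $Q_p$ on a space $H$, with ranges $H_p$, let $T:\bigoplus_pH_p\to H$ be the summation map and $T_p:H_p\to H$ the inclusion. Then $T^*f=(Q_pf)_p$ and $TT^*=S=\sum_pQ_p$.

## S.1 Proofs of Lemmas

### S.1.1 Proof of Lemma 1

We use the two reflections of Kruglyak et al. (2002), known in frame theory as the spatial and Naimark complements (Calderbank et al., 2009). The point to prove is that they preserve one-sided perturbations.

Let $\mathcal E$ be the set of $\lambda$ for which $S-\lambda I$ is one-sided for some sum $S$ of $P$ projections. Replacing $Q_p$ by $I-Q_p$ shows that $\mathcal E=P-\mathcal E$.

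*Step 1: every $\lambda\in\mathcal E$ exceeds one.* This step is known (see Halpern et al., 2013; Choi and Wu, 2014), and we include a short proof.

If $\lambda<1$, then $\langle x,(S-\lambda I)x\rangle\ge(1-\lambda)\|x\|^2$ on $H_p$. Compactness makes each $H_p$ finite-dimensional. Then $S$ has finite rank, and $S-\lambda I$ cannot be one-sided.

If $\lambda=1$, then $Q_p(S-I)Q_p=\sum_{q\ne p}Q_pQ_qQ_p$ is compact. So each $Q_qQ_p$ with $q\neq p$ is compact, and hence so is $T^*T-I$. Apart from $-1$, this operator has the same eigenvalues and multiplicities as $S-I$. It therefore equals $\pm L+F$ as in the definition. Its diagonal blocks vanish, so those of $L$ have finite rank. Then $L^{1/2}$ has finite rank on each of the $P$ summands, a contradiction.

*Step 2: if $\lambda\in\mathcal E$, then $\lambda/(\lambda-1)\in\mathcal E$.* Remove the finite-dimensional kernel of $S$, on which every $Q_p$ vanishes. Then $S$ is invertible, and $M=\lambda^{-1}I-S^{-1}$ is one-sided by the eigenvalue description. Write $M=\pm L+F$.

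The projection onto $N=\ker T$ is $I-T^*S^{-1}T$. Let $Y_p:H_p\to N$ be its restriction to the $p$th summand. Then
$$\sum_pY_pY_p^*=I_N,\qquad\sum_pY_pQ_p=0,\qquad Y_p^*Y_p=I-T_p^*S^{-1}T_p.\tag{S.1}$$
The last operator equals $(1-\lambda^{-1})I+T_p^*MT_p$, so its kernel is finite-dimensional.

Take polar decompositions $Y_p=V_p|Y_p|$. Since $Y_pY_p^*=V_pY_p^*Y_pV_p^*$, the projections $V_pV_p^*$ satisfy
$$(1-\lambda^{-1})\sum_pV_pV_p^*=I_N-\sum_pV_pT_p^*MT_pV_p^* .\tag{S.2}$$
Because $T$ is onto, some $L^{1/2}T_p$ has infinite rank. So does $L^{1/2}T_pV_p^*$, since $V_p^*$ has range of finite codimension. The last sum in (S.2) is therefore one-sided, which proves the step.

*Step 3.* Put $a=\inf\mathcal E$, so that $\sup\mathcal E=P-a$. Steps 1 and 2 give $\lambda\le(P-a)(\lambda-1)$ on $\mathcal E$. Letting $\lambda$ tend to $a$ yields $a(P-a)\ge P$. By concavity, the same inequality holds throughout $[a,P-a]\supset\mathcal E$. ∎

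### S.1.2 Proof of Lemma 2

Here $\lambda_-<\lambda<\lambda_+$ and $\lambda_-+\lambda_+=\lambda_-\lambda_+=P$. We construct one solution and show that the linearized equation is invertible there.

*Step 1: a sequence of finite-dimensional spaces.* Start with $E_0=\mathbb R$, $F_{p,0}=0$ and $x_0=0$. Suppose that the $F_{p,n}$ are projections on $E_n\neq0$ with sum $x_nI$, where $0\le x_n<\lambda_-$. The projections $G_{p,n}=I-F_{p,n}$ have sum $yI$, with $y=P-x_n>\lambda_+>1$.

Apply (S.1) to them and divide $Y_p$ by $(1-y^{-1})^{1/2}$. This gives a nonzero finite-dimensional space $E_{n+1}$ and partial isometries $V_{p,n}:E_n\to E_{n+1}$ with
$$V_{p,n}^*V_{p,n}=G_{p,n},\qquad\sum_pV_{p,n}=0,\qquad\sum_pV_{p,n}V_{p,n}^*=x_{n+1}I .$$
Here $x_{n+1}=y/(y-1)<\lambda_+/(\lambda_+-1)=\lambda_-$. Put $F_{p,n+1}=V_{p,n}V_{p,n}^*$ and continue.

*Step 2: the projections.* Set $a_0=\rho/P$ and
$$a_n=\frac{\lambda-x_n+x_na_{n-1}}{P-x_n}\qquad(n\ge1).$$
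By induction, $a_n\ge(\lambda-\lambda_-)/P$ and $1-a_n\ge(\lambda_+-\lambda)/P$ for $n\ge1$. Thus $b_n=\sqrt{a_n(1-a_n)}$ is bounded away from zero. On $H=\bigoplus_nE_n$, define
$$Q_p=\sum_{n\ge0}\bigl\{a_nG_{p,n}+(1-a_n)F_{p,n+1}+b_n(V_{p,n}+V_{p,n}^*)\bigr\}.$$
The summands are projections on the mutually orthogonal spaces $\operatorname{Im}G_{p,n}\oplus\operatorname{Im}F_{p,n+1}$, so $Q_p$ is a projection.

The off-diagonal terms cancel in $\sum_pQ_p$. This sum equals $\rho$ on $E_0$, and it equals $(P-x_n)a_n+x_n(1-a_{n-1})=\lambda$ on $E_n$ for $n\ge1$.

*Step 3: a commutator inequality.* Put $c_0=1/P$ and $c_n=(1+x_nc_{n-1})/(P-x_n)$. By induction, $0<c_n\le(\lambda_+-\lambda_-)^{-1}$. Hence
$$J_p=\sum_{n\ge0}\frac{c_n}{2b_n}(V_{p,n}^*-V_{p,n})$$
is bounded. Writing $[A,B]=AB-BA$, multiplication of $2\times2$ blocks gives
$$[J_p,Q_p]=\sum_{n\ge0}c_n\Bigl\{G_{p,n}-F_{p,n+1}+\frac{1-2a_n}{2b_n}(V_{p,n}+V_{p,n}^*)\Bigr\}.$$
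The recursion for $c_n$ shows that $\sum_p[J_p,Q_p]=I$. For a self-adjoint Hilbert–Schmidt operator $Z$, therefore,
$$\|Z\|_{HS}^2=\sum_p\operatorname{tr}\bigl(J_p[Q_p,Z^2]\bigr)\le2\|Z\|_{HS}\sum_p\|J_p\|\,\|[Z,Q_p]\|_{HS}.\tag{S.3}$$

*Step 4: perturbation.* On the Hilbert space of such operators $Z$, consider the smooth map
$$\Psi(Z)=\sum_p\bigl(e^{[Z,Q_p]}Q_pe^{-[Z,Q_p]}-Q_p\bigr).$$
Its derivative at zero is $DZ=\sum_p[[Z,Q_p],Q_p]$, and
$$\langle Z,DZ\rangle_{HS}=\sum_p\|[Z,Q_p]\|_{HS}^2 .$$
By (S.3), $D$ is coercive and hence invertible. The inverse function theorem shows that the range of $\Psi$ contains a neighborhood of zero. Each $[Z,Q_p]$ is skew-adjoint, so the conjugated operators are again projections. ∎

### S.1.3 Proof of Lemma 3

The dimension count is of the kind used by Schofield (1992). The use of an irrational coefficient to make the slack small is borrowed from Hrushovski's predimension constructions (see Baldwin and Shi, 1996).

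Since $\theta$ is irrational, there are arbitrarily large $n$ and integers $m$ such that
$$\sigma=\delta(\mathbb R^d)+\theta n-m\in(\varepsilon/2,\varepsilon).$$
Write $m=\sum_pm_p$ with integers that differ by at most one. As $0<\theta<P$, we have $0\le m_p\le n$ for large $n$.

Consider linear maps $\Gamma_p:\mathbb R^{m_p}\to\mathbb R^{d+n}$, and put $U_p'=U_p+\operatorname{Im}\Gamma_p$. For almost every $\Gamma=(\Gamma_p)_p$, the last $n$ rows of each $\Gamma_p$ have rank $m_p$. Then $U_p'\cap\mathbb R^d=U_p$, and the extended configuration has slack $\sigma$.

For a subspace $N\subset\mathbb R^{d+n}$, write
$$N_0=N\cap\mathbb R^d,\qquad a=\dim N-\dim N_0,\qquad b=d+n-\dim N .$$
Let $a_p$ and $c_p$ be the dimensions of the kernel and cokernel of the map $\mathbb R^{m_p}\to\mathbb R^{d+n}/(N+U_p)$ induced by $\Gamma_p$. We claim that almost every $\Gamma$ satisfies
$$\sum_pa_pc_p\le d^2+ab\qquad\text{for every }N.\tag{S.4}$$
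Indeed, fix the integers $\dim N_0,a,a_p,c_p$. The possible subspaces $N$ form a family of dimension at most $d^2+ab$. For each $N$, the rank conditions define either the empty set or a set of $\Gamma$ of codimension $\sum_pa_pc_p$. All these sets are semialgebraic. If the integers violate (S.4), the corresponding $\Gamma$ therefore form a null set. There are only finitely many choices of the integers.

Fix $\Gamma$ outside all these null sets, and let $\delta'$ refer to the extension. With $b_p=b-c_p$, we have
$$a_p=\dim(N\cap U_p')-\dim(N_0\cap U_p),\qquad b_p=\dim U_p'-\dim(N\cap U_p').$$
Suppose that $N\ne0$ and $\delta'(N)\le0$. Strictness of the original configuration gives $a\ge1$. Put $A=\sum_pa_p$ and $B=\sum_pb_p$. The definition of $\delta'$ gives
$$s:=A-\theta a=\delta(N_0)-\delta'(N)\ge0,\qquad t:=\theta b-B\ge\sigma-\delta'(N)>\varepsilon/2 .$$

Each $a_p+b_p$ lies in $[m_p,m_p+d]$, and so lies within $d+1$ of the average $(A+B)/P$. Applying $xy\le(x+y)^2/4$ to the centered terms yields
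$$\sum_pa_pb_p\le\frac{AB}{P}+\frac{P(d+1)^2}{4}.$$
Substitute this into (S.4) and multiply by $P$. With $C=Pd^2+P^2(d+1)^2/4$, we obtain
$$(\theta a+s)(\lambda b+t)-Pab\le C .$$
Since $\lambda\theta\ge P$, it follows that $\theta at+\lambda sb\le C$.

The first term gives $a\le C_1:=2C/(\theta\varepsilon)$. By irrationality,
$$s\ge s_0:=\min_{j\in\mathbb N,\ 1\le j\le C_1}\operatorname{dist}(\theta j,\mathbb Z)>0 .$$
Also $b\ge n-C_1$, so the second term gives $\lambda s_0(n-C_1)\le C$. None of $C$, $C_1$, $s_0$ depends on $n$. For large $n$, no such $N$ exists, and the extension is strict. ∎

### S.1.4 Proof of Lemma 4

This is a variant of the correspondence between stable subspace systems and sums of projections (Klyachko, 1998; Bennett et al., 2008). We give a direct proof.

List the nonzero $U_p$ with weight $1$, and the spaces $\mathbb R^j$ with weight $\tau_j-\tau_{j+1}$, where $\tau_{d+1}=0$. Denote the list by $(L_i,w_i)$. Then
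$$\delta(N)=\theta\dim N-\sum_iw_i\dim(N\cap L_i).$$
Let the columns of $M_i$ be an orthonormal basis of $L_i$. For positive definite $h$, define
$$\Phi(h)=\sum_iw_i\log\det(M_i^\top hM_i)-\theta\log\det h+\operatorname{tr}h .$$

We first show that $\Phi$ attains its minimum. Fix an orthonormal basis $v_1,\dots,v_d$. Put $N_j=\operatorname{span}\{v_1,\dots,v_j\}$ and
$$J_i=\{j:L_i\cap N_j\ne L_i\cap N_{j-1}\}.$$
In this basis, the last nonzero coordinate of any nonzero vector in $L_i$ has its index in $J_i$. Hence the minor of $M_i$ with rows $J_i$ is nonzero. It stays bounded away from zero for nearby bases.

Suppose that $h$ has eigenvalues $\mu_1\le\dots\le\mu_d$ in such a nearby basis. The Cauchy–Binet formula gives $\det(M_i^\top hM_i)\ge c\prod_{j\in J_i}\mu_j$ for a constant $c>0$. Summation by parts then yields
$$\Phi(h)\ge-C+\sum_{j<d}\delta(N_j)\log\frac{\mu_{j+1}}{\mu_j}+\mu_d-\delta(N_d)\log\mu_d .$$
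Every $\delta(N_j)$ is positive, and finitely many of these neighborhoods cover the orthogonal group. The sublevel sets of $\Phi$ are therefore compact within the positive definite cone.

At a minimizer,
$$\sum_iw_iM_i(M_i^\top hM_i)^{-1}M_i^\top=\theta h^{-1}-I .$$
Multiply on both sides by $h^{1/2}$. This shows that the weighted sum of the projections onto $h^{1/2}L_i$ is $\theta I-h\le\theta I$. Factor $h^{1/2}=Og$, with $O$ orthogonal and $g$ upper triangular. Conjugating by $O$ and using $g\mathbb R^j=\mathbb R^j$ gives (1). ∎

## S.2 Proofs of propositions

### S.2.1 Proof of Proposition 1

(a) The vectors $u(\boldsymbol\alpha)=(\langle\alpha_p,X_p\rangle)_p$ form a dense subspace $\mathcal D$ of $\bigoplus_p\mathbb H_p$. They satisfy
$$\langle u(\boldsymbol h),u(\boldsymbol\alpha)\rangle=\langle\boldsymbol h,\mathcal W\boldsymbol\alpha\rangle_P,\qquad Tu(\boldsymbol\alpha)=\langle\boldsymbol\alpha,\boldsymbol X\rangle_P .$$
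The $k$th problem thus maximizes $\|Tu\|^2$ over unit vectors $u\in\mathcal D$ with $Tu\perp Tu_l$ for $l<k$, where $u_l=u(\boldsymbol\alpha_l)$.

Suppose that $u_1,\dots,u_{k-1}\in\mathcal D$ are orthonormal eigenvectors of $T^*T$ with positive eigenvalues. The constraints then say that $u$ lies in the invariant subspace $M=\{u_1,\dots,u_{k-1}\}^\perp$. The projection onto $M$ preserves $\mathcal D$, so $\mathcal D\cap M$ is dense in $M$. A unit vector of $\mathcal D\cap M$ is therefore a maximizer exactly when it is an eigenvector of $T^*T$ with eigenvalue $\|T|_M\|^2$.

For $\rho>0$, the maps $u\mapsto\rho^{-1/2}Tu$ and $f\mapsto\rho^{-1/2}T^*f$ are inverse isometries between the $\rho$-eigenspaces of $T^*T$ and $S$. Under this correspondence, $\|T|_M\|^2$ is the norm of $S$ on $\{f_1,\dots,f_{k-1}\}^\perp$. Also, $u_k\in\mathcal D$ exactly when each $Q_pf_k$ is a score. Induction on $k$ proves both directions.

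(b) We have
$$\langle\boldsymbol h,\mathcal W\boldsymbol\alpha_k\rangle_P=\langle u(\boldsymbol h),u_k\rangle=\rho_k^{-1/2}\,\mathbb E[\langle\boldsymbol h,\boldsymbol X\rangle_Pf_k],$$
which proves the formula for finite $K$. For an orthonormal basis $(\boldsymbol h_j)$ of $L_2^P$,
$$\mathbb E\|\boldsymbol X_{(K)}-\boldsymbol X_{(L)}\|_P^2=\sum_j\|(\Pi_K-\Pi_L)\langle\boldsymbol h_j,\boldsymbol X\rangle_P\|^2 .$$
This tends to zero by dominated convergence, since $\mathbb E\|\boldsymbol X\|_P^2<\infty$. The formula passes to the limit. The scores of the residual are then dense in $(I-\Pi_\infty)\mathbb H$, which gives the assertion on ranks.

(c) In the basis of standardized KL scores, $T^*T-I$ has zero diagonal blocks and off-diagonal entries $\operatorname{Corr}(\xi_{pi},\xi_{qj})$. Condition 1 makes it compact. Its eigenvalues $\rho_k-1$ therefore tend to zero. ∎

### S.2.2 Proof of Proposition 2

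For a unit vector $f\in\mathbb H$,
$$\inf_{\boldsymbol\beta}\sum_p\mathbb E\bigl(f-\langle\beta_p,X_p\rangle\bigr)^2=\sum_p\|f-Q_pf\|^2=P-\langle f,Sf\rangle .$$
The infimum is attained exactly when $\langle\beta_p,X_p\rangle=Q_pf$ for every $p$. By Proposition 1(a), the right-hand side is at least $P-\rho_k$ when $f\perp f_1,\dots,f_{k-1}$. The choices $f=f_k=\langle\rho_k^{-1/2}\boldsymbol\alpha_k,\boldsymbol X\rangle_P$ and $\boldsymbol\beta=\rho_k^{1/2}\boldsymbol\alpha_k$ attain this value. ∎
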